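\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\congest}{\ensuremath{\mathsf{CONGEST}}\xspace}
\newcommand{\switch}{\ensuremath{\mu}-\congest}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dbar}{\overline{\Delta}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\KL}{\operatorname{KL}}

\title{Triangle Listing with Bounded Memory, without Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \switch model limits each node of an $n$-node network to $O(\mu)$ words of
memory, where $\mu$ is at least the maximum degree. Ben Basat, Censor-Hillel,
Chang, Han, Leitersdorf, and Schwartzman (SPAA 2025) showed that for
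$\mu\le n^{4/3}$, all triangles can be listed in this model in
$n^{1+o(1)}/\sqrt{\mu}$ rounds, with high probability. Their proof goes through
low-memory versions of expander decomposition and expander routing.

We give a short, self-contained proof that uses neither tool. Every node of high
degree repeatedly picks three colors and samples edges with these colors by
random walks of logarithmic length. An entropy argument shows that this makes
progress in every graph. Under the same assumptions, the round complexity
improves to $O(n\log^7 n/\sqrt{\mu})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A programmable network switch can run a distributed algorithm, but it has little
fast memory in which to do so. Motivated by this, Ben Basat et al.~\cite{BCCHLS}
added a memory bound to the \congest model and asked what it costs in rounds.
Their main algorithmic theorem answers this question for triangle listing. In
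this paper, we prove that theorem by elementary means.

\paragraph{The \switch model.}
The network is a simple graph $G$ with $n$ nodes and maximum degree $\Delta$. A
\emph{word} has $O(\log n)$ bits. Nodes have distinct one-word identifiers and
private randomness, and in each synchronous round they may send one word over
each incident edge. The memory of a node is bounded by a parameter $\mu$, and
output that has been emitted is not charged to it. As in~\cite{BCCHLS}, we assume
that $\mu\ge\Delta$ and we allow $O(\mu)$ words per node. The nodes know $n$ and
$\mu$. \emph{With high probability} (w.h.p.) means with probability at least
$1-n^{-c}$, for any constant $c$ fixed in advance.

\paragraph{Related work.}
Dolev, Lenzen, and Peled~\cite{DLP} list triangles in $O(n^{1/3})$ rounds of
all-to-all communication, by splitting the nodes into classes and assigning a
triple of classes to each node. In \congest, Izumi and Le Gall~\cite{IL} obtained
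$\widetilde O(n^{3/4})$ rounds, and $\widetilde\Omega(n^{1/3})$ rounds are
necessary~\cite{IL,PRS}. Chang, Pettie, Saranurak, and Zhang~\cite{CPSZ} matched
the lower bound. They decompose the graph into expanders and emulate~\cite{DLP}
in each of them, using the routing hierarchy of Ghaffari, Kuhn, and
Su~\cite{GKS}. To our knowledge, all previous $n^{1/3+o(1)}$-round listing
algorithms for general graphs rely on expander decomposition and routing, even
when memory is unbounded; see~\cite{DW} for a recent account of the problem.

\subsection{Our Contributions}

\paragraph{Background.}
A listing algorithm must ensure that every triangle of $G$ is output by some
node, and that nothing else is output. Theorem~1.2 of~\cite{BCCHLS} achieves this
in $n^{1+o(1)}/\sqrt\mu$ rounds, w.h.p., for $\Delta\le\mu\le n^{4/3}$. Its proof
opens up the known decomposition and routing algorithms, derives a round-space
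tradeoff for each, and builds a load-balanced delivery schedule on top of them.
We know of no other proof.

\paragraph{Our results.}
We prove the theorem in its whole range, with a polylogarithmic factor in place
of $n^{o(1)}$, and with a better bound when the degrees are known to be small.

\begin{theorem}\label{thm:main}
Suppose that the nodes know a number $\Dbar$ with $\Delta\le\Dbar\le\mu$. There
is a randomized \switch algorithm that lists all triangles, w.h.p., in
\[
  O\Bigl(\bigl(n^{1/3}+\sqrt{n\Dbar/\mu}\,\bigr)\log^7 n\Bigr)
\]
rounds. In particular, for $\Delta\le\mu\le n^{4/3}$, the choice
$\Dbar=\min\{n,\mu\}$ is always available and gives $O(n\log^7 n/\sqrt\mu)$
rounds.
\end{theorem}

The proof uses only textbook facts from probability. For $n\le\mu\le n^{4/3}$,
the bound is optimal up to logarithmic factors, by the lower bound
of~\cite{BCCHLS}.

\subsection{Technical Overview}

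\paragraph{Sampling instead of routing.}
Consider first a $d$-regular expander whose nodes are randomly colored with
$q\ll d$ colors. A node that handles the colors $(a,b,c)$ needs the
$\Theta(nd/q^2)$ edges between these color classes. Delivering each of them to
that particular node is a routing problem. Fetching a \emph{random} edge with
colors $(a,b)$ is much easier: take a short random walk, step to a neighbor of
color $a$, pick one of its neighbors of color $b$, and walk back. All nodes can
fetch $Rd$ samples each in $\widetilde O(R)$ rounds, where $R\le n^{1/3}$ is as
large as the memory permits. If $q=\sqrt{n/R}$, a node sees each relevant edge
with constant probability. Covering all triples of colors takes
$\widetilde O(q^3/n)$ repetitions, for a total of $\widetilde O(\sqrt{n/R})$
rounds.

\paragraph{Overlap instead of expansion.}
The walks do not need to mix. Every edge of a triangle $uvw$ is incident to $u$
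or to $v$, so it suffices that enough nodes reach both $u$ and $v$. By
reversibility, this happens when the distributions of the walks \emph{from} $u$
and \emph{from} $v$ overlap. In every graph, they overlap for most edges $uv$
after $O(\log n)$ steps. Otherwise the average entropy of the walks would grow
by a constant in each step, whereas it cannot exceed $\ln n$. We list the
triangles on these edges, delete the edges, and repeat. No clusters are formed,
and no routing structure is built.

\paragraph{Origins of the ideas.}
Triples of classes come from~\cite{DLP}, and random classes are used
in~\cite{PRS,CPSZ}. Treating low-degree nodes directly and repeating on the
leftover edges is as in~\cite{CPSZ,BCCHLS}. Launching walks in proportion to the
degrees is a standard way to avoid congestion~\cite{DNPT,GKS}. The entropy
calculation is a finite version of the quantitative Avez argument of Benjamini,
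Duminil-Copin, Kozma, and Yadin~\cite{BDKY}. In a similar spirit, Fei and
Rubinfeld~\cite{FR} recently used entropy in an analysis of bipartiteness testing
that avoids a decomposition into expander-like pieces. We estimate overlaps with
Indyk's Cauchy sketch~\cite{Indyk}. What we add is the sampling procedure and its
analysis in terms of overlap.

\subsection{The roadmap of the paper}

Section~\ref{sec:tools} shows that edges of large overlap are plentiful and can
be recognized. Section~\ref{sec:sampling} lists their triangles, and
Section~\ref{sec:proof} deduces Theorem~\ref{thm:main}. For completeness,
Appendix~\ref{sec:lb} gives a counting proof of the lower bound, up to
logarithmic factors. Theorem~\ref{thm:main} does not depend on it.

\section{Triangle Listing in \texorpdfstring{\switch}{mu-CONGEST}}

Let $C$ be a sufficiently large integer constant, and set
\[
  R=\bigl\lfloor\min\{n^{1/3},\mu/\Dbar\}\bigr\rfloor,\qquad
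  K=2^{\lceil\log_2\sqrt{n/R}\,\rceil},\qquad
  L=\lceil128\ln n\rceil,\qquad
  \theta=CKL.
\]
Then $1\le R\le n^{1/3}\le K$ and $RK^2\ge n$, and our goal is $O(K\log^7n)$
rounds.

The algorithm deletes edges as it runs. We denote the current graph by $H$,
ignoring isolated nodes. The number of edges $m$, the neighborhoods $N(x)$, and
the degrees $d(x)$ refer to $H$. A node $x$ is \emph{heavy} if $d(x)\ge\theta$
and \emph{light} otherwise, and an edge is \emph{light} if it has a light
endpoint. In one round, every node learns which of its neighbors are heavy.

We use the Chernoff bound in the following form. If $X$ is a sum of independent
variables with values in $[0,\beta]$, then $\Pr[X\le \E X/2]\le e^{-\E X/(8\beta)}$,
and $\Pr[X\ge2M]\le e^{-M/(3\beta)}$ for every $M\ge\E X$.

\subsection{Tools for Triangle Listing}\label{sec:tools}

A \emph{simple step} moves to a uniformly random neighbor. A \emph{lazy step}
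stays in place with probability $1/2$ and otherwise is a simple step. Let $S_0$
and $P_0=(I+S_0)/2$ be their transition matrices, and let $S$ and $P$ be the
submatrices indexed by the heavy nodes. Define
\[
  Q_0=P_0^LS_0,\qquad Q=P^LS.
\]
Thus $Q_0$ describes $L$ lazy steps followed by a simple step, and $Q$ describes
the same walk, killed if it is ever at a light node. Entries of $P^i$ and $Q$
that involve a light node are taken to be zero.

The matrices $P^i$ and $Q$ have row sums at most $1$. They are polynomials in
$S$, and $d(x)S(x,z)$ is symmetric in $x$ and $z$, so
\begin{equation}\label{eq:rev}
  d(x)P^i(x,z)=d(z)P^i(z,x),\qquad d(x)Q(x,z)=d(z)Q(z,x).
\end{equation}
The entries of $S$ are at most $1/\theta$, and hence so are those of
$S^j=S^{j-1}S$ for all $j\ge1$. If there is any heavy node, then
$\theta\le n\le2^L$, and expanding $P^L=2^{-L}(I+S)^L$ gives
\begin{equation}\label{eq:flat}
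  P^L(x,z)\le2^{-L}+1/\theta\le2/\theta,\qquad Q(x,z)\le1/\theta.
\end{equation}
The \emph{overlap} of an edge $uv$ is
\[
  \omega(uv)=\sum_z\min\{Q(u,z),Q(v,z)\}\in[0,1].
\]

\begin{lemma}\label{lem:many}
At least $m/(16(L+2))$ edges are light or have overlap at least $1/2$.
\end{lemma}

\begin{proof}
We first ignore the killing. Let $h$ denote entropy, with natural logarithms. For
distributions $p,p'$ with average $r$, Pinsker's inequality
$\KL(p\,\|\,r)\ge\frac12\|p-r\|_1^2$ gives
\[
  h(r)-\frac{h(p)+h(p')}2=\frac{\KL(p\,\|\,r)+\KL(p'\,\|\,r)}2
  \ge\frac18\|p-p'\|_1^2 .
\]
Let $p_u^t$ be row $u$ of $P_0^t$, and let $\Phi_t=\sum_ud(u)h(p_u^t)$. The
distribution $p_u^{t+1}$ is the average of $(p_u^t+p_v^t)/2$ over $v\in N(u)$.
Since $h$ is concave, we get
\[
  \Phi_{t+1}\ge\sum_u\sum_{v\in N(u)}h\Bigl(\frac{p_u^t+p_v^t}2\Bigr)
  \ge\Phi_t+\frac14\sum_{uv}\|p_u^t-p_v^t\|_1^2,
\]
where $\sum_{uv}$ ranges over the $m$ edges. As $\Phi_0=0$ and
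$\Phi_L\le2m\ln n$, there is a $t<L$ for which the last sum is at most
$8m\ln n/L\le m/16$. By Cauchy--Schwarz, $\sum_{uv}\|p_u^t-p_v^t\|_1\le m/4$.
Multiplying by the stochastic matrix $P_0^{L-t}S_0$ does not increase $\ell_1$
distances. Hence the overlap $\omega_0$ defined with $Q_0$ in place of $Q$
satisfies
\[
  \sum_{uv}\bigl(1-\omega_0(uv)\bigr)
  =\frac12\sum_{uv}\|Q_0(u,\cdot)-Q_0(v,\cdot)\|_1\le\frac m8 .
\]

We may assume that fewer than $m/(16(L+2))$ edges are light. Let
$\delta_u=1-\sum_zQ(u,z)$ be the probability that one of the $L+2$ positions of
the walk from $u$ is light. Both kinds of steps preserve the measure $d(\cdot)$,
so
\[
  \sum_{uv}(\delta_u+\delta_v)=\sum_ud(u)\delta_u
  \le(L+2)\sum_{x\text{ light}}d(x)\le\frac m8 .
\]
Since $Q\le Q_0$ entrywise, we have
$\omega(uv)\ge\omega_0(uv)-\delta_u-\delta_v$. Therefore
$\sum_{uv}(1-\omega(uv))\le m/4$, and at least $m/2$ edges have overlap at least
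$1/2$.
\end{proof}

\begin{lemma}\label{lem:mark}
In $O(\log^2n)$ rounds and with $O(\Delta)$ words per node, the nodes can mark
edges so that, w.h.p., every edge of overlap at least $1/2$ is marked, and every
marked edge has overlap at least $1/4$.
\end{lemma}

\begin{proof}
If every heavy node $z$ holds a number $f(z)$, then $L+1$ rounds of taking
weighted sums over neighbors give every heavy node $u$ the number $(Qf)(u)$.
Light edges are never marked. For any other edge $uv$,
\[
  2\omega(uv)=(Q\mathbf 1)(u)+(Q\mathbf 1)(v)-\sigma,
  \qquad\text{where }\ \sigma=\|Q(u,\cdot)-Q(v,\cdot)\|_1\in[0,2],
\]
so it remains to estimate $\sigma$. Let every heavy node $z$ draw an independent
standard Cauchy variable $W(z)$. Its characteristic function is
$\E e^{i\alpha W(z)}=e^{-|\alpha|}$, and therefore
\[
  \E\cos\bigl((QW)(u)-(QW)(v)\bigr)=\prod_ze^{-|Q(u,z)-Q(v,z)|}=e^{-\sigma}.
\]
By Hoeffding's inequality, the average of $O(\log n)$ independent copies of this
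cosine is within $1/100$ of $e^{-\sigma}$, w.h.p. As $e^{-\sigma}\ge e^{-2}$,
this determines $\omega(uv)$ to within $1/10$. The endpoint with the smaller
identifier marks $uv$ if its estimate is at least $3/8$, and informs the other
endpoint. A node keeps one running sum per incident edge.

Numbers of $O(\log n)$ bits suffice. Indeed, $\Pr[|W(z)|>s]\le1/s$, so w.h.p.\
all values are at most $\poly(n)$ in absolute value. Multiplying by $P$ or $S$
does not increase the maximum error, and the cosine is Lipschitz, so rounding
changes the estimates by only $1/\poly(n)$.
\end{proof}

\subsection{Listing by Sampling}\label{sec:sampling}

The \emph{sampling procedure} goes over $q=1,2,4,\dots,K$. For each $q$, every
node $x$ picks a uniformly random color $\chi(x)\in[q]$ and tells its neighbors.
Let $N_a(x)$ be the set of neighbors of $x$ of color $a$. An
\emph{$(a,b)$-probe} from a heavy node $z$ is a token that acts as follows.
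\begin{enumerate}
\item It takes $L$ lazy steps from $z$, arriving at a node $x$.
\item It moves to a uniformly random node $u\in N_a(x)$.
\item It picks a uniformly random $y\in N_b(u)$, and carries the edge $uy$ from
  $u$ back to $z$ along its path.
\end{enumerate}
A probe is dropped if it is about to enter a light node or has to choose from an
empty set. Note that $y$ may be light, because the probe does not go there.

In a \emph{trial}, every heavy node $z$ picks its own uniformly random triple
$(a,b,c)\in[q]^3$. For each of the types $(a,b)$, $(a,c)$, and $(b,c)$, it sends
$RL$ successive \emph{batches} of $\lceil d(z)/L\rceil$ independent probes of that
type. It then outputs all triangles formed by the returned edges, and forgets
these edges. For each $q$, the procedure runs $\lceil CKL/R\rceil$ trials.

For heavy $x$ we have $d(x)/q\ge CL$. By the Chernoff bound, w.h.p.\ all the
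colorings satisfy
\begin{equation}\label{eq:bal}
  \frac{d(x)}{2q}\le|N_a(x)|\le\frac{2d(x)}q
  \qquad\text{for all heavy $x$ and all $a\in[q]$.}
\end{equation}
In the next two proofs we fix such colorings. We first analyze the procedure
without regard to bandwidth or memory.

\begin{lemma}\label{lem:find}
W.h.p., the sampling procedure outputs every triangle of $H$ that has an edge of
overlap at least $1/4$.
\end{lemma}

\begin{proof}
Fix a triangle $uvw$ with $\omega(uv)\ge1/4$, so that $u$ and $v$ are heavy, and
write $\omega_z=\min\{Q(u,z),Q(v,z)\}$. In a trial with $q$ colors, a heavy node
$z$ picks $(a,b,c)=(\chi(u),\chi(v),\chi(w))$ with probability $q^{-3}$. If it
does, then by~\eqref{eq:bal} and~\eqref{eq:rev}, each of its $(a,b)$-probes
returns $uv$ with probability at least
\[
  \sum_{x\in N(u)}P^L(z,x)\cdot\frac q{2d(x)}\cdot\frac q{2d(u)}
  =\frac{q^2Q(z,u)}{4d(u)}=\frac{q^2Q(u,z)}{4d(z)}\ge\frac{q^2\omega_z}{4d(z)} .
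\]
The same lower bound holds for an $(a,c)$-probe returning $uw$ from $u$, and for
a $(b,c)$-probe returning $vw$ from $v$. There are at least $Rd(z)$ independent
probes for each of the three types, so $z$ outputs $uvw$ in this trial with
probability at least
\begin{equation}\label{eq:succ}
  q^{-3}\bigl(1-e^{-Rq^2\omega_z/4}\bigr)^3 .
\end{equation}

Let $Z=\{z:\omega_z\ge1/(8n)\}$. Then $\sum_{z\in Z}\omega_z\ge1/4-1/8=1/8$. For
$z\in Z$, the quantity $Rq^2\omega_z$ is at most $R/\theta\le1$ when $q=1$,
by~\eqref{eq:flat}. It is at least $1/8$ when $q=K$, and it quadruples when $q$
doubles. Hence some $q$ used by the procedure satisfies
$1/8\le Rq^2\omega_z\le1$. For this $q$ we have $q^{-3}\ge R\omega_z/K$, so
\eqref{eq:succ} is at least $\gamma R\omega_z/K$, where $\gamma=(1-e^{-1/32})^3$.

Given the colorings, different nodes and different trials use independent
randomness. The triangle is thus missed with probability at most
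\[
  \exp\Bigl(-\frac{CKL}R\sum_{z\in Z}\frac{\gamma R\omega_z}K\Bigr)
  \le e^{-\gamma CL/8}\le n^{-16\gamma C}.
\]
A union bound over the at most $n^3$ triangles finishes the proof.
\end{proof}

\begin{lemma}\label{lem:cost}
W.h.p., the sampling procedure can be carried out in $O(K\log^5n)$ rounds with
$O(\mu)$ words per node.
\end{lemma}

\begin{proof}
All heavy nodes send their batches in lockstep. Fix one batch, and let
$(a_z,b_z)$ be the type that $z$ uses in it. The colors $a_z$ are independent and
uniform in $[q]$. W.h.p.,
\begin{equation}\label{eq:spread}
  \sum_{z:\,a_z=a}P^L(x,z)\le\frac2q
  \qquad\text{for all heavy $x$ and all $a\in[q]$.}
\end{equation}
Indeed, each sum has mean at most $1/q$ and, by~\eqref{eq:flat}, terms in
$[0,2/\theta]$, so it exceeds $2/q$ with probability at most
$e^{-\theta/(6q)}\le e^{-CL/6}$. Fix types that satisfy~\eqref{eq:spread}. The
probes are now independent, and $z$ sends at most $2d(z)/L$ of them, as
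$d(z)\ge L$.

By~\eqref{eq:rev}, the expected number of probes at $x$ after $i\le L$ lazy steps
is at most
\[
  \sum_z\frac{2d(z)}LP^i(z,x)=\frac{2d(x)}L\sum_zP^i(x,z)\le\frac{2d(x)}L .
\]
So in each lazy step, the expected number that move from $x$ to a given neighbor
$u$ is at most $1/L$. In the step that follows the lazy steps,
by~\eqref{eq:bal}, \eqref{eq:rev}, and~\eqref{eq:spread}, this expectation is at
most
\[
  \sum_{z:\,a_z=\chi(u)}\frac{2d(z)}LP^L(z,x)\cdot\frac{2q}{d(x)}
  =\frac{4q}L\sum_{z:\,a_z=\chi(u)}P^L(x,z)\le\frac8L,
\]
and so at most $8d(u)/L$ probes are expected to end at $u$. By the Chernoff
bound, w.h.p., in each of the $L+1$ steps every edge carries $O(\log n)$ probes
and every heavy node $x$ holds $O(d(x)/L+\log n)$ probes. We allot this much time
and space to each step, and discard any excess probes. W.h.p.\ this happens in
none of the $\poly(n)$ batches.

A probe consists of its origin, a serial number, and its type. For each step, a
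node records the probes it holds and where they came from, and the probes return
by running the steps backwards. The records are erased after the batch. They
occupy $O(d(x)+\log^2n)=O(\mu)$ words at a heavy node $x$, because
$n^{1/3}\le d(x)\le\mu$. During a trial, $z$ also stores at most
$6Rd(z)\le6\mu$ returned edges, and it enumerates their triangles with $O(1)$
additional words.

A batch takes $O(L\log n)$ rounds, so a trial takes $O(R\log^3n)$ rounds. Since
$R\le K$, there are $O((K/R)\log n)$ trials for each of the $O(\log n)$ values of
$q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Start with $H=G$, and run $\lceil32(L+2)\ln n\rceil=O(\log^2n)$ phases of the
following form, each with fresh randomness.
\begin{enumerate}
\item Every light node $u$ sends $N(u)$ to all its neighbors, one identifier per
  round. A node $v$ that receives $w$ from $u$ outputs $uvw$ if $w\in N(v)$. This
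  lists all triangles with a light edge, in $\theta$ rounds and with $O(\Delta)$
  words per node.
\item Run the sampling procedure.
\item Mark edges as in Lemma~\ref{lem:mark}, and delete all light edges and all
  marked edges.
\end{enumerate}
W.h.p., the conclusions of Lemmas~\ref{lem:mark}--\ref{lem:cost} hold in all
phases. Marked edges then have overlap at least $1/4$. So by the first step and
Lemma~\ref{lem:find}, every triangle is listed before it first loses an edge. By
Lemmas~\ref{lem:many} and~\ref{lem:mark}, each phase deletes at least a
$1/(16(L+2))$ fraction of the edges. Fewer than $n^2e^{-2\ln n}=1$ edges survive
all phases, so all triangles are listed. Nodes only ever learn true edges of $G$,
so nothing else is output.

By Lemmas~\ref{lem:mark} and~\ref{lem:cost}, a phase takes $O(K\log^5n)$ rounds
and $O(\mu)$ words per node. Its schedule depends only on $n$, $\mu$, and
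$\Dbar$, so no global coordination is needed. The total is $O(K\log^7n)$ rounds,
where $K=O\bigl(n^{1/3}+\sqrt{n\Dbar/\mu}\bigr)$. If $\Dbar\le n$ and
$\mu\le n^{4/3}$, then both terms are at most $n/\sqrt\mu$. \qed

\section{Discussion and future works}

With $\mu=n^{4/3}$, Theorem~\ref{thm:main} also gives an elementary proof of the
$\widetilde O(n^{1/3})$ bound of~\cite{CPSZ} for \congest. We have not tried to
optimize the power of $\log n$.

Our argument uses the fact that the endpoints of one edge of a triangle touch all
three of its edges. Larger cliques do not have this property, and we do not
settle the question raised in~\cite{BCCHLS} of listing them optimally in \switch.

\begin{thebibliography}{99}

\bibitem{BCCHLS}
R.~Ben Basat, K.~Censor-Hillel, Y.-J.~Chang, W.~Han, D.~Leitersdorf, and
G.~Schwartzman. Bounded memory in distributed networks. In \emph{SPAA}, 2025.
arXiv:2506.11644.

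\bibitem{BDKY}
I.~Benjamini, H.~Duminil-Copin, G.~Kozma, and A.~Yadin. Disorder, entropy and
harmonic functions. \emph{Ann. Probab.}, 43(5):2332--2373, 2015.

\bibitem{CPSZ}
Y.-J.~Chang, S.~Pettie, T.~Saranurak, and H.~Zhang. Near-optimal distributed
triangle enumeration via expander decompositions. \emph{J. ACM}, 68(3), 2021.

\bibitem{DW}
Y.~Danieli and T.~Waizer. A nearly logarithmic lower bound for triangle detection
in CONGEST. arXiv:2612.20743, 2026.

\bibitem{DNPT}
A.~Das Sarma, D.~Nanongkai, G.~Pandurangan, and P.~Tetali. Distributed random
walks. \emph{J. ACM}, 60(1), 2013.

\bibitem{DLP}
D.~Dolev, C.~Lenzen, and S.~Peled. ``Tri, tri again'': Finding triangles and
small subgraphs in a distributed setting. In \emph{DISC}, 2012.

\bibitem{FR}
Y.~Fei and R.~Rubinfeld. Testing bipartiteness in logarithmic rounds.
arXiv:2606.13583, 2026.

\bibitem{GKS}
M.~Ghaffari, F.~Kuhn, and H.-H.~Su. Distributed MST and routing in almost mixing
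time. In \emph{PODC}, 2017.

\bibitem{Indyk}
P.~Indyk. Stable distributions, pseudorandom generators, embeddings, and data
stream computation. \emph{J. ACM}, 53(3):307--323, 2006.

\bibitem{IL}
T.~Izumi and F.~Le Gall. Triangle finding and listing in CONGEST networks. In
\emph{PODC}, 2017.

\bibitem{PRS}
G.~Pandurangan, P.~Robinson, and M.~Scquizzato. On the distributed complexity of
large-scale graph computations. In \emph{SPAA}, 2018.

\end{thebibliography}

\appendix
\section{The Lower Bound for Clique Listing in
\texorpdfstring{\switch}{mu-CONGEST}}\label{sec:lb}

We keep the random input of~\cite{IL} and the division of time into windows
from~\cite{BCCHLS}, and replace mutual information by a union bound. Theorem~1.1
of~\cite{BCCHLS} is stated without the logarithmic factor below. Its proof
compares a number of bits with $\mu$, whereas we account for the $O(\log n)$ bits
of each word. The input has $\Delta=\Theta(n)$, so it meets the assumption
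$\mu\ge\Delta$ only when $\mu=\Omega(n)$.

\begin{proposition}
Fix $k\ge3$, and suppose that each node has $O(\mu)$ words of memory and receives
at most $\ell\le\mu$ messages per round. An algorithm that lists the $k$-cliques
of the random graph $G(n,1/2)$ with probability at least $2/3$ needs
$\Omega\bigl(n^{k-1}/(\ell\,\mu^{k/2-1}\log^{k/2}n)\bigr)$ rounds, even if
adjacency lists are not charged to the memory.
\end{proposition}

\begin{proof}
By averaging, fix the random bits of the algorithm. Let $T$ be its number of
rounds; we may assume that $1\le T\le n^k$. Put $\nu=\min\{\mu,T\ell\}$, and cut
the execution into $O(T\ell/\nu)$ windows of at most $\nu/\ell$ rounds. Given the
edges at a node $v$, its output in a window is determined by a string of
$B=O(\nu\log n)$ bits. This string consists of the messages that $v$ receives in
the window, together with either its memory at the start of the window or all its
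earlier messages, whichever is shorter.

Condition on the edges at $v$. Each window and each $B$-bit string determine the
set $F$ of pairs that avoid $v$ and lie in some output clique, and $F$ consists
of edges with probability $2^{-|F|}$. Take a union bound over all nodes, windows,
and strings. With probability at least $1-1/n$, every such $F$ that consists of
edges has $|F|\le B+(k+2)\log_2n$.

A graph with $f$ edges and adjacency matrix $A$ has at most
$\operatorname{tr}A^j\le(\operatorname{tr}A^2)^{j/2}=(2f)^{j/2}$ cliques of size
$j\ge2$. Apply this to $F$, with $j=k-1$ for the cliques that contain $v$ and
$j=k$ for the others. In a correct execution, each node thus outputs
$O((\nu\log n)^{k/2})$ distinct cliques per window. By Chebyshev's inequality,
the input has $\Omega(n^k)$ cliques of size $k$ with probability $1-o(1)$. Hence
$n^k=O\bigl(n\cdot(T\ell/\nu)\cdot(\nu\log n)^{k/2}\bigr)$, and the claim follows
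from $\nu\le\mu$.
\end{proof}

\end{document}
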